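# From the Batch Perceptron to an Optimal Method: Separating Gaussian Data in Θ(log log(n/d) + log\* n) Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression with gradient descent (LR+GD) turns into the batch perceptron as the step size grows. This limit is suboptimal in the worst case, yet on balanced data it outperforms the normalized method designed to repair it. We ask how many iterations a *typical* separable dataset requires, and we answer for $n$ Gaussian points in $\mathbb R^d$ labelled by a halfspace. First, we prove that after $t$ iterations every first-order method has test error $\Omega((d/n)^{1-2^{-t}})$. LR+GD with any step size $\gamma\ge n/d$, including the batch perceptron, matches this bound at every $t$. Second, we find a different obstruction to removing the last training mistakes: it takes about $\log^* n$ iterations, even when $n/d$ is bounded. Third, we give a method, Polished LR+GD, that meets both bounds. The average-case iteration complexity of finding an exact separator is therefore $\Theta(\log\log(n/d)+\log^* n)$, whereas margin-based guarantees on the same data are polynomial in $n$.

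## 1 Introduction

Given points $a_i\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$, the task is to

$$\text{find }\theta\in\mathbb R^d\text{ with }y_ia_i^\top\theta>0\quad\text{for all }i\in[n].\tag{1}$$

We call such a $\theta$ a *separator*. Guarantees for (1) are usually expressed through $R=\max_i\|a_i\|$ and the margin $\mu=\max_{\|\theta\|=1}\min_iy_ia_i^\top\theta$. We study the standard random model instead.

**Assumption 1.1.** The points $a_i\sim\mathcal N(0,I_d)$ are independent, $u$ is an independent uniformly random unit vector, and $y_i=\operatorname{sign}(a_i^\top u)$. Moreover, $C_0\log\log n\le d\le n/C_0$ for a sufficiently large universal constant $C_0$.

This assumption is in force throughout. We write $\varepsilon:=d/n$. The test error of $\theta$ is $\operatorname{err}(\theta):=\angle(\theta,u)/\pi$.

Let $A$ be the matrix with rows $a_i^\top$. A **first-order method** knows the labels. In each iteration it chooses $w\in\mathbb R^d$ and observes $Aw$ (a *right query*), then chooses $p\in\mathbb R^n$ and observes $A^\top p$ (a *left query*). Its queries and its output are arbitrary measurable, possibly randomized, functions of its observations. This covers gradient methods for any loss of the margins, with any normalization, momentum or step size rule. Since $d$ iterations reveal $A$, some lower restriction on $d$ is necessary for our lower bounds.

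### 1.1 Gradient Descent and Two Perceptrons

Put $z_i:=y_ia_i$. Starting from $\theta_0=0$, gradient descent on the logistic loss is

$$\theta_{t+1}=\theta_t+\frac\gamma n\sum_{i=1}^n\frac{z_i}{1+\exp(z_i^\top\theta_t)}.\tag{LR+GD}$$

Tyurin (2025) showed that, as $\gamma\to\infty$, the vectors $\theta_t/\gamma$ converge on non-degenerate data to

$$\hat\theta_1=\frac1{2n}\sum_{i=1}^nz_i,\qquad\hat\theta_{t+1}=\hat\theta_t+\frac1n\sum_{i\in S_t}z_i,\tag{Batch Perceptron}$$

where $S_t=\{i:z_i^\top\hat\theta_t\le0\}$. We refer to this method as the case $\gamma=\infty$. It solves (1) within $nR^2/\mu^2$ iterations, and the factor $n$ cannot be removed.

The *Normalized Batch Perceptron* starts at zero and adds $|S_t|^{-1}\sum_{i\in S_t}z_i$ at every step. It needs only $R^2/\mu^2$ iterations. Nevertheless, it was slightly slower in Tyurin's experiments with balanced data, and he suggested that Batch Perceptron may be good on average. This leads to a sharper question.

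> **On typical data, can any first-order method beat LR+GD with a large step size? How many iterations does (1) really require there?**

### 1.2 Previous Work

**Worst-case theory.** Large constant step sizes were analyzed by Wu et al. (2024) and Crawshaw and Liu (2026), and large adaptive ones by Zhang et al. (2025). The smooth perceptron of Soheili and Peña (2012) solves (1) in $O(\sqrt{\log n}\,R/\mu)$ iterations. Kornowski and Shamir (2025) prove worst-case oracle lower bounds. Under Assumption 1.1, $R/\mu$ is at least of order $n/\sqrt d$, so guarantees that scale with a power of $R/\mu$ are polynomial in $n$.

**One-bit compressed sensing.** Batch Perceptron is binary iterative hard thresholding (Jacques et al. 2013) without the thresholding. With a tuned step and projection onto the sphere, that method reaches error $\widetilde O(d/n)$ in $O(\log\log(n/d))$ iterations (Matsumoto and Mazumdar 2024, 2025). Mazumdar and Mukherjee (2026) remove the projection. Chen and Mazumdar (2026) analyze LR+GD on non-separable Gaussian data. These are upper bounds for estimation. They neither produce a solution of (1) nor show that a given number of iterations is necessary.

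**Average-case lower bounds.** Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) identify the best error of first-order methods with Lipschitz updates, for a fixed number of iterations, as $n,d\to\infty$ proportionally. That limit cannot distinguish $o(n)$ mistakes from none. Simchowitz, El Alaoui and Recht (2017) prove finite-size query lower bounds for planted eigenvectors. A one-dimensional analogue of our $\log\log$ term is the optimality of interpolation search (Yao and Yao 1976).

## 2 Contributions

**1)** We prove that every first-order method has error $\Omega(\varepsilon^{1-2^{-t}})$ after $t$ iterations (Section 4). The bound is non-asymptotic and needs no regularity of the method. Untuned LR+GD attains it for every $\gamma\in[n/d,\infty]$ (Section 3). The upper bound adapts the square-root recursion of Matsumoto and Mazumdar, and the lower bound is the new part.

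**2)** We prove that solving (1) takes at least $\log^*n-\log^*(n/d)-O(1)$ iterations (Section 5). Here $\log^*n$ is the number of logarithms needed to bring $n$ down to at most $1$.

**3)** We construct a method that matches these bounds (Section 6). Let $T^*(n,d)$ be the least number of iterations in which some first-order method solves (1) with probability at least $1/2$. Then

$$\boxed{T^*(n,d)=\Theta\big(\log\log(n/d)+\log^*n\big).}$$

The leading constants are sharp at both ends of the range. If $n/d$ is bounded, then $T^*=\log^*n\pm O(1)$. If $\log\log d=o(\log\log n)$, then $T^*=(1+o(1))\log_2\log n$.

## 3 Reduction to Newton's Method

The factor $1/2$ in the first step of Batch Perceptron has a useful consequence. The population perceptron loss at $\theta$ has curvature $1/(\sqrt{2\pi}\|\theta\|)$ in every direction orthogonal to $\theta$. The first step gives $\|\hat\theta_1\|\approx1/\sqrt{2\pi}$, where this curvature equals one. In those directions, the following unit steps are therefore Newton steps, and only sampling noise limits their progress.

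To make this precise, write $z_i=h_iu+x_i$, where $h_i=|a_i^\top u|$. In matrix form, $Z=hu^\top+X$. Given $u$, the $x_i$ are independent standard Gaussian vectors in $u^\perp$, independent of $Au$. For $\nu\perp u$ and $s\in\mathbb R$, let

$$D(\nu,s):=\{i:h_i+x_i^\top\nu\le s\},\qquad F(\nu,s):=\frac1n\sum_{i\in D(\nu,s)}x_i,$$

and let $\bar F$ be the expectation of $F$ given $u$.

**Lemma 3.1** (Proof in Appendix B). *With probability at least $1-e^{-cd}$, the following hold.*

*(a) $\|Z\|\le3\sqrt n$ and $\big\|\sqrt{\pi/2}\,\frac1n\sum_iz_i-u\big\|\le C\sqrt\varepsilon$.*

*(b) Whenever $\rho\ge\max\{\varepsilon,\|\nu\|,s\}$, the set $D=D(\nu,s)$ satisfies $|D|+\|X_D\|^2\le Cn\rho$ and $\|h_D\|^2\le Cn\rho^3$.*

*(c) Whenever $\|\nu\|,|s|\le1$, we have $\|F(\nu,s)-\bar F(\nu,s)\|\le C\sqrt{\varepsilon(\varepsilon+\|\nu\|+|s|)}$.*

By Gaussian integration by parts, $\bar F(\nu,s)$ equals $-\nu$ times the density of $h_i+x_i^\top\nu$ at $s$. Multiplying that variable by a random sign makes it $\mathcal N(0,1+\|\nu\|^2)$. Hence

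$$\frac{\bar F(\nu,s)+\bar F(\nu,-s)}2=-\frac{\nu}{\sqrt{2\pi(1+\|\nu\|^2)}}\exp\Big(-\frac{s^2}{2(1+\|\nu\|^2)}\Big).\tag{2}$$

Together with (c), this gives a constant $K_0$ such that

$$\|F(\nu,0)\|\ge\|\nu\|/5\quad\text{whenever }K_0\varepsilon\le\|\nu\|\le1.\tag{3}$$

In particular, $u+\nu$ is not a separator when $\|\nu\|=K_0\varepsilon$. The separators form a convex cone containing $u$, so

$$\text{every separator }\theta\text{ satisfies }\angle(\theta,u)\le K_0\varepsilon.\tag{4}$$

**Theorem 3.2.** *On the event of Lemma 3.1, for every $\gamma\in[n/d,\infty]$ and every $t\ge1$, the test error and the training error of the $t$-th iterate of LR+GD are at most $C\varepsilon^{1-2^{-t}}$.*

*Proof.* Let $\delta=\sqrt{2\pi}/\gamma\le3\varepsilon$ and $w_t=\delta\theta_t$. For $\gamma=\infty$, let $\delta=0$ and $w_t=\sqrt{2\pi}\hat\theta_t$. If $U$ is a standard logistic variable, then for $t\ge1$,

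$$w_{t+1}=w_t+\frac{\sqrt{2\pi}}n\sum_iz_i\,\mathbb P_U(z_i^\top w_t\le\delta U).$$

Write $w_t=b_tu+v_t$ with $v_t\perp u$, and put $\rho_t=\|v_t\|/b_t$. By (a), $\|w_1-u\|\le C\sqrt\varepsilon$. Since $h_i\ge0$, the sequence $b_t$ is nondecreasing, so $b_t\ge0.9$. By (b) and Cauchy–Schwarz,

$$b_{t+1}-b_t\le C\,\mathbb E_U(\varepsilon+\rho_t+\delta|U|)^2\le C(\varepsilon+\rho_t)^2.\tag{5}$$

Next, $v_{t+1}=v_t+\sqrt{2\pi}\,\mathbb E_UF(v_t/b_t,\delta U/b_t)$. When $\rho_t\le1/2$, equation (2), part (c) and the symmetry of $U$ give

$$\Big\|v_{t+1}-\Big(1-\frac{\chi_t}{\|w_t\|}\Big)v_t\Big\|\le C\sqrt{\varepsilon(\varepsilon+\rho_t)},\tag{6}$$

where $\chi_t=\mathbb E_U\exp(-\delta^2U^2/(2\|w_t\|^2))\in[1-C\varepsilon^2,1]$. The event $\delta|U|>b_t$ is not covered by (c). It contributes at most $C\varepsilon$, because its probability is at most $\varepsilon$ and $\|F-\bar F\|\le4$.

Let $t_*=\lceil\log_2\log(1/\varepsilon)\rceil$. We show by induction that $\rho_t\le K\varepsilon^{1-2^{-t}}$ for $t\le t_*$, where $K$ is a large constant. This holds at $t=1$. If it holds up to time $t$, then (5) gives

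$$\big|\|w_t\|-1\big|\le C\sqrt\varepsilon+CK^2\varepsilon t_*\le2C\sqrt\varepsilon$$

for $C_0$ large. Thus (6) yields

$$\rho_{t+1}\le C\sqrt\varepsilon\,\rho_t+C\sqrt{\varepsilon(\varepsilon+\rho_t)}\le C\sqrt K\,\varepsilon^{1-2^{-t-1}},$$

which closes the induction. In particular, $\rho_{t_*}\le C\varepsilon$.

For later times, $\chi_t/\|w_t\|\le4/3$. So, as long as $\rho_t\le1/2$, inequality (6) implies

$$\|v_{t+1}\|\le\|v_t\|-\rho_t/4+C\sqrt{\varepsilon(\varepsilon+\rho_t)}.$$

Therefore $\|v_t\|$ does not increase when $\rho_t$ exceeds a large multiple of $\varepsilon$, and otherwise it increases by at most $C\varepsilon$. Since $b_t$ is nondecreasing, $\rho_t\le C\varepsilon$ for all $t\ge t_*$.

Finally, the test error is at most $\rho_t$, and by (b) the training error is at most $C(\rho_t+\varepsilon)$. ∎

Normalization destroys this behavior, because the steps no longer shrink with the error.

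**Theorem 3.3.** *On the event of Lemma 3.1, let $T_0$ be the first $t\ge1$ at which Normalized Batch Perceptron has $\tan\angle(\hat\theta_t,u)<K_0\varepsilon$. For all $1\le t<T_0$,*

$$\operatorname{err}(\hat\theta_t)+\operatorname{err}(\hat\theta_{t+1})\ge c/\sqrt t.$$

*Proof.* For $1\le t<T_0$, write $\hat\theta_t=b(u+\nu)$ with $b>0$, and let $\rho=\|\nu\|$ and $S=S_t=D(\nu,0)$.

If $\rho\le1$, then (3) gives $n\rho/5\le\|\sum_{i\in S}x_i\|\le\sqrt{|S|}\,\|X_S\|$. With (b), this implies $cn\rho\le|S|\le Cn\rho$. So the step has norm at most $\|Z_S\|/\sqrt{|S|}\le C$, and its component orthogonal to $u$ has norm at least $c$.

If $\rho>1$, then $S\supseteq D(\nu/\rho,0)$ has at least $cn$ elements, and the step again has norm at most $C$.

Every step has nonpositive inner product with the current iterate. Hence $\|\hat\theta_t\|$ and $\|\hat\theta_{t+1}\|$ are at most $C\sqrt t$. If $\rho\le1$, one of these two vectors is at distance at least $c/2$ from the line through $u$. If $\rho>1$, then $\operatorname{err}(\hat\theta_t)\ge1/4$. ∎

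## 4 LR+GD has the Optimal Error at Every Iteration

We use the Gaussian conditioning principle (Bolthausen 2014; Bayati and Montanari 2011).

**Lemma 4.1.** *Let a standard Gaussian matrix $G$ be accessed by adaptive right and left queries, whose spans so far are $V$ and $P$. Given the history, $\Pi_P^\perp G\Pi_V^\perp$ has the law of $\Pi_P^\perp\widetilde G\Pi_V^\perp$ for a fresh standard Gaussian matrix $\widetilde G$.*

Indeed, each query reveals the projection of $G$ onto a subspace determined by the past, and the complementary projection is independent of it. Under Assumption 1.1, the lemma applies to the restriction of $A$, or of $Z$, to $u^\perp$, conditionally on $(u,Au)$.

**Theorem 4.2.** *Let $\hat\theta$ be the output of any first-order method after $T$ iterations. With probability at least $1-e^{-cd}$,*

$$\operatorname{err}(\hat\theta)\ge c\,\varepsilon^{1-2^{-T}}.$$

*Consequently, if $T\le\log_2\log(n/d)-C$, the method solves (1) with probability at most $e^{-cd}$.*

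The main point is that a method at distance $r\ge\varepsilon$ from $u$ can already predict all but about $nr$ labels. We show that its next query then carries a signal of size only $O(\sqrt{nr})$.

*Proof.* Fix the random seed of the method.

**Step 1: a floor for all $T$.** Given $A$, the output is a function of $y$, which takes at most $2(en/(d-1))^{d-1}$ values (Cover 1965). A spherical cap of angular radius $\rho\le\pi/2$ has measure at most $\rho^{d-1}$. Hence $\angle(\hat\theta,u)\ge\varepsilon/10$ with probability at least $1-e^{-cd}$.

This proves the error bound when $\varepsilon^{-2^{-T}}$ is at most a constant. We may therefore assume that it exceeds a large constant. In particular, $T\le\log_2\log n\le d/20$.

**Step 2: a normal form and a null model.** We may assume that the left queries are orthonormal. After each left query, give the method a free right query at the answer. Thus $A^\top P\subseteq V$ before each of the method's own queries. Treat the output as one more right query. Define

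$$r=\operatorname{dist}(u,V),\qquad u'=(u-\Pi_Vu)/r,\qquad g=Au'.$$

For a fixed $y\in\{-1,1\}^n$, let $\mathbb P_y$ be the law under which $A$ and $u$ are independent and the method receives the labels $y$, whether or not they are correct. For every event $E$,

$$\mathbb P(E)=\sum_y\mathbb P_y\big(E\cap\{\operatorname{sign}(Au)=y\}\big).\tag{7}$$

Let $\mathcal F$ consist of $u$, the labels and the history. By Lemma 4.1, under $\mathbb P_y$ and given $\mathcal F$,

$$Au=A\Pi_Vu+rg,\qquad g\sim\mathcal N(0,\Pi_P^\perp).\tag{8}$$

**Step 3: right queries.** Under $\mathbb P_y$, the history is independent of $u$. By (8), $\mathbb P_y(\operatorname{sign}(Au)=y\mid\mathcal F)$ depends on $u$ only through $\Pi_Vu$. So under $\mathbb P$, given the labels, the history and $\Pi_Vu$, the vector $u'$ is uniform on the unit sphere of $V^\perp$. A right query chosen by the method therefore decreases $r$ by a factor of at most $2$, except with probability $e^{-cd}$.

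**Step 4: left queries.** For a unit query $p\perp P$, write

$$\Pi_V^\perp A^\top p=\lambda u'+\xi,\qquad\lambda=p^\top g,\qquad\xi\perp V+\mathbb Ru.$$

After this vector is added to $V$, the new distance is

$$r_+=\frac{r\|\xi\|}{\sqrt{\lambda^2+\|\xi\|^2}}.\tag{9}$$

By Lemma 4.1, applied given $(u,Au)$, the vector $\xi$ is standard Gaussian in a space of dimension at least $0.8d$. Hence $\|\xi\|^2\ge d/4$, except with probability $e^{-cd}$. We claim that, with a similar exception,

$$\lambda^2\le Cn\max\{r,\varepsilon\}.\tag{10}$$

For $r>1/4$, this follows from $\|A\|\le3\sqrt n$. For smaller $r$, fix $\rho\in[\varepsilon,1/2]$ and define

$$\mathcal L=\sum_i(y_ia_i^\top u)_-^2,\qquad H=\mathbb E_y[\mathcal L\mid\mathcal F].$$

We regard $H$ as a function of $u$, the labels and the history, so it is defined under $\mathbb P$ as well.

First, $H$ is small under the true law. Suppose that $r\le\rho$ and that the event of Lemma 3.1 holds. Write $\Pi_Vu=(1-r^2)u+v$, where $v\perp u$ and $\|v\|\le\rho$. Since $1-r^2\ge3/4$, equation (8) gives, with $\zeta\sim\mathcal N(0,1)$,

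$$H\le2\sum_i(h_i/2+x_i^\top v)_-^2+2\sum_i\mathbb E_\zeta(h_i/4+\rho\zeta)_-^2.$$

The first sum is at most $\rho^2\|X_{D(2v,0)}\|^2$. The second is at most

$$\rho^2\sum_ie^{-h_i^2/(32\rho^2)}\le\rho^2\sum_{k\ge1}e^{-(k-1)^2/32}\,|D(0,k\rho)|.$$

By Lemma 3.1(b), the event $\mathcal G_\rho=\{H\le C_1n\rho^3\}$ holds, for a universal constant $C_1$.

Second, $\mathcal G_\rho$ is rare under the null law. There $Au$ is standard Gaussian, so

$$\mathbb E_ye^{-\mathcal L/\rho^2}\le2^{-n}(1+\rho)^n.$$

On $\mathcal G_\rho$, Jensen's inequality gives $\mathbb E_y[e^{-\mathcal L/\rho^2}\mid\mathcal F]\ge e^{-C_1n\rho}$. Therefore

$$\mathbb P_y(\mathcal G_\rho)\le2^{-n}e^{(C_1+1)n\rho}.$$

Under $\mathbb P_y$, the variable $\lambda$ is standard normal given $\mathcal F$, and $\mathcal G_\rho$ is $\mathcal F$-measurable. Summing over the $2^n$ label vectors in (7), we obtain

$$\mathbb P\big(\mathcal G_\rho\cap\{\lambda^2>2(C_1+2)n\rho\}\big)\le2e^{-n\rho}.$$

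A union bound over $\rho=2^j\varepsilon$ proves (10).

**Step 5: the recursion.** Let $r_t$ be the distance after $t$ iterations, so that $r_0=1$. By Steps 3 and 4 and a union bound, with probability at least $1-e^{-cd}$,

$$r_{t+1}\ge c_1\min\{r_t,\sqrt{\varepsilon r_t}\}\quad\text{for all }t<T,$$

where $c_1\in(0,1)$ is universal. By Step 1, we may assume that $\varepsilon^{-2^{-T}}\ge1/c_1$. Induction then gives $r_t\ge c_1^2\varepsilon^{1-2^{-t}}$ for all $t\le T$. Applying Step 3 to the output shows that $\sin\angle(\hat\theta,u)\ge r_T/2$.

The last assertion of the theorem follows from (4). ∎

## 5 The Last Mistakes Cost log\* n Iterations

When $n/d$ is bounded, Theorem 4.2 leaves open whether a constant number of iterations solves (1). It does not. Each new direction adds Gaussian noise to the margins, and the tail of that noise creates mistakes that later directions must correct.

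**Theorem 5.1.** *If $T\le\log^*n-\log^*(n/d)-C$, then every first-order method with $T$ iterations solves (1) with probability at most $e^{-cd}+e^{-c\sqrt n}$.*

*Proof.* Let $\tau_1=100/\varepsilon$ and $\tau_{j+1}=\exp(\tau_j^4)$. The numbers $s_j=8\tau_j^4$ satisfy $s_{j+1}\le e^{s_j}$. So the assumption on $T$ ensures that $\tau_{T+2}\le n^{1/4}$.

Since the labels are known, queries to $A$ and to $Z$ are equivalent. Condition on $(u,Au)$ and treat the output as a last right query. Apply Gram–Schmidt to $u$ followed by the right queries, obtaining $e_0=u,e_1,\dots,e_{T+1}$. If a query adds no direction, reveal an arbitrary new one.

By Lemma 4.1, for $j\ge1$ we can write

$$Ze_j=\beta_j+\zeta_j-\Pi_{P_j}\zeta_j.$$

Here $P_j$ is the span of the earlier left queries, $\beta_j=\Pi_{P_j}Ze_j$ is determined by the past, and $\zeta_j\sim\mathcal N(0,I_n)$ is independent of the past.

Let $I_j$ index the $\lceil n/2\rceil$ shortest rows of the matrix $[Ze_0,\dots,Ze_{j-1},\beta_j]$. This set is determined by the past. When $\|Z\|\le3\sqrt n$, these rows have norm at most $5\sqrt{j+1}$.

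The expected number of $i\in I_j$ with $\zeta_{j,i}\ge\tau_j^{3/2}$ is at least

$$\tfrac n2\exp(-\tau_j^3)\ge100n/\tau_{j+1}^2\ge100\sqrt n.$$

By Chernoff's bound and Gaussian concentration, the following hold for all $j\le T+1$, except with probability $e^{-c\sqrt n}$:

- For each choice of sign, at least $50n/\tau_{j+1}^2$ indices $i\in I_j$ satisfy $\pm\zeta_{j,i}\ge\tau_j^{3/2}$.
- We have $\|\Pi_{P_j}\zeta_j\|\le n^{1/4}\le\sqrt n/\tau_{j+1}$.

Assume these events, the event of Lemma 3.1, and the floor from Step 1 of the previous proof. Suppose that the output $\hat\theta=\sum_j\alpha_je_j$ is a unit separator. By (4), its angle with $u$ lies between $\varepsilon/10$ and $K_0\varepsilon$. Hence $\sum_{j\ge1}|\alpha_j|\ge\varepsilon/20>\sum_{j\ge1}1/\tau_j$.

Let $j\ge1$ be the last index with $|\alpha_j|\ge1/\tau_j$, and put

$$m=\sum_{l<j}\alpha_lZe_l+\alpha_j(\beta_j+\zeta_j).$$

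At least $50n/\tau_{j+1}^2$ coordinates of $m$ are at most $5\sqrt{j+1}-\sqrt{\tau_j}\le-1$. So the distance from $m$ to the nonnegative orthant exceeds $7\sqrt n/\tau_{j+1}$. However,

$$\|Z\hat\theta-m\|\le3\sqrt n\sum_{l>j}\frac1{\tau_l}+\|\Pi_{P_j}\zeta_j\|\le\frac{7\sqrt n}{\tau_{j+1}}.$$

This contradicts $Z\hat\theta>0$. ∎

## 6 A New Method, Polished LR+GD, Attains the Optimal Iteration Rate

After $t_*=\lceil\log_2\log(n/d)\rceil$ iterations, LR+GD makes $O(d)$ mistakes. We remove them by aiming at a positive margin and giving up a small part of it at each step.

Let $M$ be a large universal constant and $\sigma_0$ a small one. Put $\kappa=\sigma_0\varepsilon/8$ and define the *deficit* at level $\ell$ by

$$q(w,\ell):=(\ell\mathbf 1-Zw)_+.$$

Let $P$ be the span of the left queries to $Z$, and let $V=Z^\top P$. Each right query is made at the answer to the preceding left query, so the method knows $Zw$ for every $w\in V$. It stops as soon as it holds a separator.

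**Polished LR+GD.**

1. Run LR+GD for $t_*$ iterations with any $\gamma\in[n/d,\infty]$. Let $w$ be the last iterate, scaled to unit length.
2. While $\|q(w,\kappa)\|^2>\sigma_0d\kappa^2$, set $w\leftarrow w+Z^\top q(w,\kappa)/(2Md)$. Then set $\ell=\kappa$ and $\sigma=\sigma_0$.
3. Repeat the following $J=O(\log\log(n/d))$ times, with $J$ specified in Appendix C. For $\Delta=\sigma^{1/4}\kappa$, set
$$w\leftarrow w+\tfrac1dZ^\top q(w,\ell-\Delta),\qquad\ell\leftarrow\ell-2\Delta,\qquad\sigma\leftarrow\sigma^{4/3}.$$
4. Repeat the following. Find the $v\in V$ of least norm for which $p:=q(w,\ell)-Zv$ is orthogonal to $P$. Query $Z^\top p$ and enlarge $P$ and $V$. Then set
$$\ell\leftarrow\ell-2\sigma^{1/4}\kappa,\qquad w\leftarrow\arg\min_{w'\in V}\|q(w',\ell)\|,\qquad\sigma\leftarrow\exp(-8\sigma^{-1/8}).$$

Stages 2 and 3 are batch perceptron steps in which each point is weighted by its deficit. Stage 3 is in the spirit of the multistage corrections of Kim and Roche (1998) and the truncation iteration of Lyubarskii and Vershynin (2010).

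Stage 4 chooses its query so that the side effects of the correction have Gaussian tails. Its minimization is a convex problem in $O(\log\log n)$ variables, and it needs no further access to the data.

**Theorem 6.1** (Proof in Appendix C). *With probability at least $0.99$, Polished LR+GD solves (1) within*

$$\log^*d+C\log\log(n/d)$$

*iterations. If Stage 3 is continued in place of Stage 4, the method solves (1) with the same probability within $\log_2\log(n/d)+C\log\log d$ iterations.*

Theorems 4.2 and 5.1 give

$$T^*(n,d)\ge\max\{\log_2\log(n/d),\ \log^*n-\log^*(n/d)\}-C.$$

Since $n/d\ge C_0$, the right side is at least $c(\log\log(n/d)+\log^*n)$. Together with Theorem 6.1, this proves the statements about $T^*$ in Section 2.

## 7 Conclusion

**1.** On Gaussian data, no first-order method improves on the error of large-step LR+GD by more than a constant factor, at any iteration. The normalization that improves the worst-case bound makes the iterates oscillate here.

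**2.** Exact separation has two costs. Locating the hyperplane takes $\log_2\log(n/d)\pm O(1)$ iterations, and removing the last mistakes introduces a $\log^*n$ term.

**3.** Up to a constant factor, these are the only costs.

## 8 Future Work

**The unmodified method.** We have not determined when Batch Perceptron itself removes its last $O(d)$ mistakes. Likewise, Theorem 3.3 does not exclude a lucky jump of the normalized method into the set of separators.

**Other data.** The Newton interpretation uses rotational invariance, so it does not directly explain experiments on images. It would be useful to know how $T^*$ depends on the covariance, and what happens when $n/d<C_0$.

**Constants.** We have not optimized the constants or tested Polished LR+GD numerically. We do not know whether $\log_2\log(n/d)+\log^*n+O(1)$ iterations always suffice.

## A Notation

| Symbol | Meaning |
|---|---|
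| $c,\ C$ | Positive universal constants that may change between occurrences; $C_0$ is chosen last |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, operator norm of a matrix |
| $X_D,\ Z_D,\ h_D$ | Restrictions to the rows in $D$ |
| $\Pi_V,\ \Pi_V^\perp$ | Orthogonal projections onto $V$ and $V^\perp$ |
| $(x)_+,\ (x)_-$ | $\max\{x,0\}$ and $\max\{-x,0\}$, taken coordinatewise |

Inequalities between vectors are coordinatewise. We use the following standard fact (Vershynin 2012, Corollary 5.35). For $k\le m$, all singular values of a $k\times m$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$, with probability at least $1-2e^{-s^2/2}$.

## B Proof of Lemma 3.1

We condition on $u$ and begin with an auxiliary bound.

**Lemma B.1.** *Let $(m_i,x_i)$ be independent pairs, where $x_i$ is standard Gaussian in $u^\perp$ and the conditional density of $m_i$ given $x_i$ is at most $1$. Fix $\rho\ge\varepsilon$. With probability at least $1-e^{-n\rho}$, for every $\|\omega\|\le1$ the set*

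$$D=\{i:|m_i|\le\rho(1+|x_i^\top\omega|)\}$$

*satisfies $|D|+\|X_D\|^2\le Cn\rho$.*

*Proof.* For a fixed unit vector $\omega'\perp u$, let

$$Y_i=\Big(1+\frac{(x_i^\top\omega')^2}4-\frac{|m_i|}{16\rho}\Big)_+.$$

Integrating first over $m_i$ gives $\mathbb Ee^{Y_i}\le1+32\sqrt2\,e\rho\le e^{128\rho}$. Take a $1/2$-net of the unit sphere of size at most $5^d$. By Markov's inequality, with probability at least $1-e^{-n\rho}$, we have $\sum_iY_i\le131n\rho$ for every $\omega'$ in the net.

Given $D$, choose $\omega'$ in the net with $\|X_D\omega'\|\ge\|X_D\|/2$. By the definition of $D$,

$$\sum_{i\in D}|m_i|/\rho\le\tfrac32|D|+\tfrac12\|X_D\|^2.$$

Therefore $|D|+\frac1{16}\|X_D\|^2\le131n\rho+\frac3{32}|D|+\frac1{32}\|X_D\|^2$, and the claim follows. ∎

*Proof of Lemma 3.1.* Part (a) follows from the singular value bound and Gaussian concentration, since $\|Z\|=\|A\|$ and $\mathbb Eh_i=\sqrt{2/\pi}$.

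For (b), apply Lemma B.1 with $m_i=h_i$ at every scale $2^j\varepsilon$, $j\ge0$. Each $i\in D(\nu,s)$ satisfies $h_i\le\rho(1+|x_i^\top\nu|/\rho)$. This gives the first bound, and also $\|h_D\|^2\le2\rho^2(|D|+\|X_D\|^2)$.

For (c), fix $\rho=2^L\varepsilon$ and consider the ball of radius $\rho$ in the $d$-dimensional space of parameters $(\nu,s)$. For $0\le j\le L$, take a $2^{-j}\rho$-net $N_j$ of this ball, with $N_0=\{0\}$ and $|N_j|\le(3\cdot2^j)^d$. Note that $F(0,0)=\bar F(0,0)=0$ almost surely.

Consider two parameters at distance at most $\eta$. Given $x_i$, their indicators differ with probability at most $|x_i^\top(\nu-\nu')|+|s-s'|$. For a unit vector $\omega$, the product $Y$ of $x_i^\top\omega$ and the difference of the indicators therefore satisfies $\mathbb E|Y|^k\le\eta\,C^kk!$ for all $k\ge1$.

Apply Bernstein's inequality to all pairs in $N_j\times N_{j-1}$ at distance at most $3\cdot2^{-j}\rho$, and to all $\omega$ in a $1/2$-net. With probability at least $1-e^{-d(j+1)}$, all the corresponding increments of $F-\bar F$ have norm at most

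$$C\sqrt{2^{-j}\rho\varepsilon(j+1)}+C\varepsilon(j+1).$$

Summing over $j$ bounds $\|F-\bar F\|$ on $N_L$ by $C\sqrt{\rho\varepsilon}+C\varepsilon(L+1)^2$.

Any parameter in the ball lies within $\varepsilon$ of some $(\nu_0,s_0)\in N_L$. The two indicators differ only where $m_i=h_i+x_i^\top\nu_0-s_0$ satisfies $|m_i|\le\varepsilon(1+|x_i^\top\omega|)$, with $\omega=(\nu-\nu_0)/\varepsilon$. Apply Lemma B.1 at scale $C(L+1)\varepsilon$ to every point of $N_L$. With probability at least $1-e^{-d}$, this last increment of $F$ is always at most $\sqrt{|D|}\,\|X_D\|/n\le C(L+1)\varepsilon$. The last increment of $\bar F$ is at most $C\varepsilon$, by the moment bound with $k=1$.

Since $(L+1)^2\le C2^{L/2}$, we get $\|F-\bar F\|\le C\sqrt{\rho\varepsilon}$ on the whole ball, except with probability $Ce^{-d}$. It remains to take a union bound over the at most $C\log n\le Ce^{d/C_0}$ relevant values of $L$. ∎

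## C Proof of Theorem 6.1

We need a restricted isometry bound for points near the true hyperplane. It contains no logarithm of $n/d$.

**Lemma C.1.** *For every constant $B\ge1$ there is a constant $C_B$ such that the following holds with probability at least $1-C\exp(-d^{1/5})$. Every set $I$ with $1\le|I|\le d$ and $\|h_I\|\le B\varepsilon\sqrt d$ satisfies*

$$\|X_IX_I^\top/d-\mathrm{Id}\|\le C_B(|I|/d)^{2/5}.$$

*Proof.* Fix $k=|I|$ and put $\alpha=k/d$. The density of $h_I$ is at most $1$, and a ball of radius $r$ in $\mathbb R^k$ has volume at most $(5r/\sqrt k)^k$. So the expected number of admissible sets of size $k$ is at most

$$(en/k)^k\big(5B\varepsilon\sqrt{d/k}\big)^k=(5eB\alpha^{-3/2})^k\le\exp(C'd\alpha^{4/5}),$$

where $C'$ depends only on $B$. The matrix $X$ is independent of $h$. Apply the singular value bound with $s^2=2(C'+1)d\alpha^{4/5}$ to each admissible set. The total failure probability is at most $\sum_{k\ge1}2\exp(-d^{1/5}k^{4/5})$. ∎

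*Proof of Theorem 6.1.* We follow the four stages.

**Stage 1.** Work on the event of Lemma 3.1. By Theorem 3.2, this stage ends with $\|w-u\|\le K\varepsilon$ for a universal constant $K$. Let $\mathcal B$ be the ball of radius $(K+1)\varepsilon$ around $u$. By Lemma 3.1(b), we can fix $M$ so that, for every $w\in\mathcal B$, the set $D_w=\{i:z_i^\top w\le\varepsilon\}$ satisfies

$$\|Z_{D_w}\|^2\le Md,\qquad\|h_{D_w}\|^2\le M\varepsilon^2d.\tag{11}$$

Assume also the event of Lemma C.1 with $B=\sqrt{2M}$. We choose $\sigma_0$ small in terms of $M$ and $C_B$.

**Stage 2.** By Chernoff's bound, at most $2n\kappa=\sigma_0d/4$ points have $h_i\le\kappa$, except with probability $e^{-cd}$. Hence $q_*=q(u,\kappa)$ satisfies $\|q_*\|^2\le\sigma_0d\kappa^2/4$.

Let $w\in\mathcal B$, $q=q(w,\kappa)$ and $\eta=1/(2Md)$. Then

$$q^\top Z(w-u)\le-\|q\|^2+q^\top q_*\le\tfrac12\big(\|q_*\|^2-\|q\|^2\big).$$

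Also $\|Z^\top q\|^2\le Md\|q\|^2$ by (11). Thus, while $\|q\|^2>\sigma_0d\kappa^2$,

$$\|w+\eta Z^\top q-u\|^2\le\|w-u\|^2-\frac\eta2\|q\|^2+\eta\|q_*\|^2\le\|w-u\|^2-\frac{\sigma_0\kappa^2}{8M}.$$

Since $\kappa$ is a constant multiple of $\varepsilon$, this stage takes $O(1)$ iterations and ends within $K\varepsilon$ of $u$. Let $t_0=t_*+O(1)$ be a deterministic bound on the number of iterations so far.

From now on we maintain the invariant

$$\|q(w,\ell)\|^2\le\sigma d\kappa^2.\tag{12}$$

In both remaining stages, $\sigma$ is replaced by a number at most $\sigma^{4/3}$. For small $\sigma_0$, the total decrease of $\ell$ is therefore at most $\kappa/2$. So (12) implies that $w$ is a separator once $\sigma<1/(4d)$.

**Stage 3.** Let $p=q(w,\ell-\Delta)$ and let $S$ be its support. By (12),

$$\|p\|^2\le\sigma d\kappa^2,\qquad|S|\le\sigma d\kappa^2/\Delta^2=\sqrt\sigma\,d.$$

If $S$ is empty, then $w$ is a separator. So assume that $\sqrt\sigma\,d\ge1$. By (11), the step to $w'=w+Z^\top p/d$ has length at most $\sqrt{M\sigma}\,\kappa$. These lengths sum to at most $\varepsilon$, so all iterates of this stage lie in $\mathcal B$.

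Put $E=XX^\top/d-\mathrm{Id}$. We have $ZZ^\top=XX^\top+hh^\top$, and $h,p\ge0$. Hence

$$Zw'\ge Zw+p+Ep\ge(\ell-\Delta)\mathbf 1+Ep.$$

The new deficit $q'=q(w',\ell-2\Delta)$ therefore satisfies $q_i'\le(|(Ep)_i|-\Delta)_+$.

Let $k=\lceil\sqrt\sigma\,d\rceil$. Let $S'$ consist of $k$ elements of the support of $q'$, or of the whole support if it is smaller. The set $I=S\cup S'$ lies in $D_w\cup D_{w'}$ and has at most $3\sqrt\sigma\,d$ elements. By (11) and Lemma C.1,

$$|S'|\Delta^2\le\|(Ep)_{S'}\|^2\le C\sigma^{2/5}\|p\|^2\le\sigma^{4/3}d\kappa^2.$$

Thus $|S'|\le\sigma^{5/6}d<k$, so $S'$ is the whole support of $q'$. It follows that $\|q'\|^2\le\sigma^{4/3}d\kappa^2$, which preserves (12).

Continuing for $O(\log\log d)$ steps makes $\sigma<1/(4d)$. This proves the second assertion of the theorem.

For the first assertion, put $\Lambda=6/\sqrt\varepsilon$. Let $J$ be the smallest nonnegative integer for which $\sigma=\sigma_0^{(4/3)^J}$ satisfies

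$$\sigma^{-1/8}\ge4\Lambda^{2(t_0+J)+1}.$$

Taking logarithms shows that $J\le C\log\log(n/d)$.

**Stage 4: conditioning of the known subspace.** We consider only the first $t_0+J+\log^*d+1\le d/20$ iterations. Let $p_1,p_2,\dots$ be the Gram–Schmidt basis of the left queries, and let $V_j=\operatorname{span}(Z^\top p_1,\dots,Z^\top p_j)$. Let $\xi_j$ be the component of $Z^\top p_j$ orthogonal to $V_{j-1}+\mathbb Ru$.

All earlier right queries lie in $V_{j-1}$. By Lemma 4.1, $\|\xi_j\|\ge\sqrt d/2$ for all $j$, except with probability $e^{-cd}$. Writing $k=\dim P$, we obtain

$$\operatorname{dist}(u,V)\ge\Lambda^{-k},\qquad\|Z^\top p'\|\ge3\sqrt n\,\Lambda^{-k}\|p'\|\quad\text{for all }p'\in P.\tag{13}$$

The first bound follows from (9), whose denominator is at most $3\sqrt n$. For the second, the $k$ singular values of $Z^\top$ on $P$ have product at least $(\sqrt d/2)^k$, and each is at most $3\sqrt n$.

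Let $q=q(w,\ell)$. By (13), the equation $\Pi_PZv=\Pi_Pq$ has a solution $v\in Z^\top P=V$ with $\|v\|\le\Lambda^k\|q\|/(3\sqrt n)$. Hence $p=q-Zv$ satisfies $\|p\|\le2\Lambda^k\|q\|$. If $p=0$, then $w+v$ has zero deficit and the method finds a separator. So assume that $p\ne0$.

**Stage 4: one step.** Put $\tau=\sigma^{-1/8}$. Each step replaces $\tau$ by $e^\tau$ and increases $k$ by one. By the choice of $J$, the inequality $\tau\ge4\Lambda^{2k+1}$ holds throughout the stage. The successive values of $\tau$ are deterministic.

Let $r=\operatorname{dist}(u,V)$ and write

$$\Pi_V^\perp Z^\top p=\lambda\,\frac{u-\Pi_Vu}{r}+\xi,\qquad\xi\perp V+\mathbb Ru.$$

Then $|\lambda|\le3\sqrt n\|p\|$ and $\|\xi\|\ge\sqrt d\|p\|/2$. Moreover, $\xi+\lambda u/r$ belongs to the enlarged space $V_+=V+\mathbb RZ^\top p$.

Since $Z^\top P=V$, the matrix $G=Z\Pi_{V+\mathbb Ru}^\perp$ satisfies $\Pi_PG=0$. By Lemma 4.1, given $(u,Au)$ and the past, it is a standard Gaussian map from $(V+\mathbb Ru)^\perp$ to $P^\perp$. We have $\xi=G^\top p$. Splitting $G$ into its components along $p$ and orthogonal to $p$ gives

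$$Z\xi=\frac{\|\xi\|^2}{\|p\|^2}\,p+\|\xi\|\,\zeta,$$

where $\zeta$ has conditional law $\mathcal N(0,\Pi_{P+\mathbb Rp}^\perp)$.

Consider the vector

$$\widetilde w=w+v+\frac{\|p\|^2}{\|\xi\|^2}\Big(\xi+\frac\lambda ru\Big)\in V_+.$$

The method does not need to know $\widetilde w$, because it minimizes the deficit over all of $V_+$. We have

$$Z\widetilde w=Zw+q+\frac{\|p\|^2}{\|\xi\|}\zeta+\frac{\|p\|^2\lambda}{\|\xi\|^2r}h.$$

Here $Zw+q\ge\ell\mathbf 1$. By (12) and (13), the $i$-th coordinate of the last two terms is at most, in absolute value,

$$\frac{2\|p\|}{\sqrt d}\big(|\zeta_i|+\Lambda^{k+1}h_i\big)\le4\Lambda^{2k+1}\sqrt\sigma\,\kappa\,(|\zeta_i|+h_i)\le\sigma^{3/8}\kappa\,(|\zeta_i|+h_i).$$

The new level is $\ell'=\ell-2\tau\sigma^{3/8}\kappa$. Therefore

$$\|q(\widetilde w,\ell')\|^2\le2\kappa^2\sum_i\big[(|\zeta_i|-\tau)_+^2+(h_i-\tau)_+^2\big].$$

A centered Gaussian variable $Y$ of variance at most $1$ satisfies $\mathbb E(|Y|-\tau)_+^2\le e^{-\tau^2/2}$. So the unconditional expectation of the right side is at most $4n\kappa^2e^{-\tau^2/2}$. By Markov's inequality, the right side exceeds $e^{-8\tau}d\kappa^2$ with probability at most

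$$(4/\varepsilon)\,e^{8\tau-\tau^2/2}\le e^{-\tau},$$

where we used $\tau\ge4/\varepsilon$. Outside this event, (12) holds with the new value $\sigma=e^{-8\tau}$.

After $\log^*d$ steps of Stage 4, we have $\tau\ge d$. Then $\sigma<1/(4d)$, and $w$ is a separator. The total number of iterations is at most

$$t_0+J+\log^*d+1\le\log^*d+C\log\log(n/d).$$

The total failure probability is at most $Ce^{-cd}+C\exp(-d^{1/5})+2e^{-4/\varepsilon}$, which is below $0.01$ for $C_0$ large. ∎
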